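# How Much Entropy Does a Private Training Trajectory Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ModelMix, due to Xiao, Wan and Devadas, sharpens the privacy analysis of DP-SGD by randomly mixing consecutive models, and credits the gain to the entropy of the training trajectory. We ask how much of that entropy is necessary. The mixing randomness can be replaced by a public seed at no cost in privacy, so the quantity to measure is the entropy left once a seed is known.

We determine its minimum, including the leading constant. To stay within a factor $1+\gamma$ of the Rényi privacy of the Gaussian mechanism at equal noise variance, it is necessary and sufficient to have
$$(1+o(1))\sqrt{\mathsf A/\gamma}\quad\text{nats per iteration},\qquad \mathsf A=\tfrac{16}{27}\mathsf a^3\approx7.57,$$
where $-\mathsf a\approx-2.338$ is the largest zero of the Airy function. This holds as $\gamma\to0$ whenever the dimension and the noise multiplier are large compared with $1/\gamma$.

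Our sampler reproduces the law of a DP-SGD or ModelMix trajectory exactly, in any dimension. ModelMix itself uses entropy linear in the dimension, and the Poisson private representation uses about $1/\gamma$. The lower bound covers every online way of perturbing gradients, including those with secret memory.

## 1. Introduction

DP-SGD [2] is usually analyzed against a white-box adversary, who sees every intermediate model. Such an adversary must be left uncertain about which trajectory a given dataset would produce. DP-SGD creates this uncertainty with $d$ fresh Gaussian variables per iteration, where $d$ is the number of parameters.

Xiao, Wan and Devadas [1] proposed a further source. Many trajectories lead to a good model, and their algorithm, ModelMix, moves among them by taking a random coordinate-wise convex combination of the last two models before each gradient step. They obtain smaller privacy bounds than the Gaussian noise alone gives, and explain the gain by the entropy of the trajectory. That entropy is not quantified in [1], which leaves two questions. First, *does the randomness used for mixing have to be hidden from the adversary?* Second, *how little hidden entropy can a trajectory have while keeping the privacy and accuracy of DP-SGD?*

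The first question has a short negative answer. The second is the subject of this paper.

### 1.1. Our Strategy and Results

We allow an unlimited public seed and charge only for the entropy of the trajectory given the seed. The *price* of a method is its privacy loss divided by that of the Gaussian mechanism with the same mean squared error. Our contributions are as follows.

(a) We observe that a ModelMix step is a dithered quantization of a noisy gradient step. The dither can be published for free. The remaining entropy is linear in $d$, and it *decreases* as the mixing range grows (Proposition 3.1).

(b) We construct a sampler with price essentially $1+\gamma$ and entropy $\sqrt{\mathsf A/\gamma}+O(\log(2/\gamma))$ per iteration (Theorem 4.1). It applies to any iteration with small privacy loss. For ModelMix, this budget pays for the Gaussian noise, the mixing weights and the minibatch together. The trajectory keeps its exact law, so all utility guarantees carry over.

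(c) We prove that no online method does better, even in the leading constant (Theorems 5.1 and 5.2). The method may be biased, may use non-Gaussian noise, and may inspect individual gradients.

Section 2 sets up the model and Section 3 treats ModelMix. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. Proofs are in the appendices.

### 1.2. Related Works

**Randomness Complexity of Differential Privacy:** Canonne, Su and Vadhan [3] showed that $O(\log d)$ expected random bits suffice for one batch of $d$ counting queries, at polynomially larger error. Ghentiyala [4] gave an efficient version based on random shifts and rounding. Ghentiyala, Kamath, Kumar and Manurangsi [5] improved the trade-off for linear queries. Kalinin and Pagh [6] separate public from private randomness, as we do, and bound the private entropy of a dithered Gaussian mechanism coordinate by coordinate. Proposition 3.1 identifies ModelMix with a mechanism of their type, using the classical dithering identity [7]. We know of no earlier lower bound on entropy that diverges as the price tends to one.

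**Exact Simulation with Shared Randomness:** The closest construction is the Poisson private representation of Liu, Chen, Özgür and Li [9], which builds on the Poisson functional representation [8]. It was designed to save communication. It scores the points of a Poisson process and chooses one at random with power-law weights. We keep this architecture and change the weights. Power-law weights need entropy about $1/\gamma$ at price $1+\gamma$ (Remark 4.1), so our improvement is quadratic.

**Related Techniques:** Alghamdi et al. [10] derived optimal additive noise for small sensitivity from Schrödinger ground states, and obtained a symmetric Airy distribution for absolute error. A one-sided analogue appears here as the law of the output's surprisal. Our lower bound uses the random sign datasets of tracing arguments [11], an exchangeable pair [12], and completion of a square as in proofs of improved Hardy inequalities [13].

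## 2. Preliminaries

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants that may change between lines.

**Rényi Privacy:** We write $\mathsf D_\alpha$ for the Rényi divergence of order $\alpha$, with $\mathsf D_1$ the Kullback–Leibler divergence. It is nondecreasing in $\alpha$, cannot increase under post-processing, and per-iteration bounds on it add under adaptive composition [14]. Datasets are neighbors if one is the other with an example removed.

**Online Gradient Perturbation:** As in white-box privacy accounting, we regard an example as an arbitrary sequence $(v_1,\dots,v_T)$ of clipped gradients in $\mathbb R^d$, with $\|v_k\|\le c$. A dataset is a finite list of examples, and $G_k$ is the sum of their $k$-th gradients.

**Definition 2.1 (Perturbation Rule).** A rule starts from a public seed $R$, independent of the data. In iteration $k$ it reads the $k$-th gradient of every example and publishes $Y_k\in\mathbb R^d$. It may use secret coins and memory, but cannot read later gradients. Let $P_{\mathcal D}$ be the law of $(R,Y_1,\dots,Y_T)$ on dataset $\mathcal D$. The rule has

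- *noise level* $s$ if $\frac1T\sum_k\mathbb E\|Y_k-G_k\|^2\le ds^2$ on every dataset;
- *entropy rate* $h$ if $H(Y_1,\dots,Y_T\mid R)\le hT$ on every dataset;
- *price* $\lambda$ if $\mathsf D_1(P_{\mathcal D}\|P_{\mathcal D'})\le\lambda\cdot Tc^2/(2s^2)$ for all neighbors.

Here $H$ is Shannon entropy, which is infinite for non-discrete laws. The Gaussian mechanism has price $1$ and infinite entropy rate. We let $h^*(\gamma)$ be the infimum of the entropy rates of rules with noise level $s$ and price $1+\gamma$.

Defining the price through $\mathsf D_1$ makes the lower bound apply to concentrated and Gaussian differential privacy as well. Our upper bound also controls higher orders. For a fixed total budget, $s/c$ is of order $\sqrt T$, so long training runs have large $s/c$.

**Entropy and Secret Coins:** Sampling a discrete law of entropy $H$ takes at least $H/\log2$ fair coins in expectation, and $H/\log 2+2$ suffice [15]. Apply the first bound to the whole transcript given $R$, and the second to each iteration. Our asymptotic results then also determine the expected number of secret coins.

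**The Airy Profile:** The Airy function satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, is positive on $(-\mathsf a,\infty)$, and has $\mathrm{Ai}'(x)/\mathrm{Ai}(x)\sim-\sqrt x$ as $x\to\infty$. Let $u(z)$ be the positive multiple of $\mathrm{Ai}(\frac23\mathsf az-\mathsf a)$ with $\int_0^\infty u^2=1$. Then
$$u(0)=0,\qquad -4u''=(3\mathsf A-2\mathsf Az)\,u.\tag{1}$$
Let $X$ have density $u^2$ on $[0,\infty)$. Its Fisher information is $J=4\int(u')^2$. Integrating (1) against $u$ gives $J=3\mathsf A-2\mathsf A\,\mathbb EX$. Integrating it against $zu'$ gives $J=-3\mathsf A+4\mathsf A\,\mathbb EX$. Hence
$$\mathbb EX=1,\qquad J=\mathsf A.\tag{2}$$

## 3. The Entropy of ModelMix

A ModelMix step with step size $\eta$ has the form
$$w_k=\bar w_k+\boldsymbol\tau_k\circ U_k-\eta(\hat G_k+\Delta_k).\tag{3}$$
Here $\hat G_k$ is the clipped gradient sum over a minibatch sampled at rate $q$, the noise is $\Delta_k\sim\mathcal N(0,\sigma^2I)$, and $U_k$ is uniform on $[-\frac12,\frac12]^d$. The vectors $\bar w_k$ and $\boldsymbol\tau_k>0$ are the midpoint and the widened coordinate-wise gaps of the two preceding models. Both are determined by the published history.

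**Proposition 3.1 (Mixing Can Be Public).** *The trajectory (3) can be generated with a public seed in place of the mixing weights, so that revealing the seed changes no privacy guarantee. If $q=1$ and all gaps equal $\tau$, the entropy per iteration given the seed is*
$$d\cdot\mathrm h\big(U+(\eta\sigma/\tau)N\big),$$
*where $\mathrm h$ is differential entropy, $U$ is uniform on $[-\frac12,\frac12]$, and $N$ is an independent standard Gaussian. This quantity decreases in $\tau$.*

*Proof.* See Appendix A. ∎

Thus the amplification in [1] does not come from additional secret entropy. For a fixed ratio $\eta\sigma/\tau$, however, ModelMix still spends $\Theta(d)$ nats per iteration. We next remove the dependence on $d$.

## 4. The Airy Sampler

### 4.1. Intuition

To draw from a data-dependent density $f$, publish a random cloud of points $(y_i,a_i)$ and give each the *level* $\xi_i=a_i-\log f(y_i)$. The cloud can be arranged so that about $e^\xi$ points lie below level $\xi$, and so that any choice based on levels alone returns an exact sample from $f$.

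Suppose we choose a point whose level has density $\psi$. Choosing among the points near level $\xi$ costs about $\xi$ nats, so the entropy is roughly the mean of $\psi$. Few points have negative level, so $\psi$ should live on the positive half-line.

The adversary now sees $y$ and also $a=\log f(y)+\xi$. The extra leak is one number, the log-likelihood, masked by noise with density $\psi$. For nearby inputs this multiplies the privacy loss by $1+J(\psi)$, where $J(\psi)=\int(\psi')^2/\psi$. We therefore want a nonnegative variable with a given mean $m$ and small Fisher information. By (2), $mX$ achieves $\mathsf A/m^2$.

### 4.2. Algorithm and Observations

Fix $\gamma\in(0,1]$ and put $m=\sqrt{\mathsf A/\gamma}+1$. Let $\psi$ be the density of
$$mX+12\log m+\Lambda,$$
where $\Lambda$ is independent of $X$ and has the logistic density $\frac18\mathrm{sech}^2(t/4)$. Define the weight $\phi(\xi)=\psi(\xi)e^{-\xi}$.

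> **Algorithm 1: Airy Sampler**
>
> **Input:** a strictly positive density $f$ on $\mathbb R^d$.
>
> **Public seed:** a Poisson process $R=\{(y_i,a_i)\}$ on $\mathbb R^d\times\mathbb R$ with intensity $e^a\,dy\,da$.
>
> 1. Set $\xi_i=a_i-\log f(y_i)$ and $Z=\sum_i\phi(\xi_i)$.
> 2. Using secret coins, draw $I$ with $\Pr(I=i\mid R)=p_i:=\phi(\xi_i)/Z$.
> 3. **Output** $Y=y_I$.

The shift $12\log m$ keeps $Z$ close to $1$, and the logistic term bounds the derivatives of $\log\phi$. In training, each iteration uses an independent seed, and $f$ is the density of the next output given the data and the history.

### 4.3. Utility, Entropy and Privacy Guarantees

**Theorem 4.1 (Guarantees of the Airy Sampler).** *Let $S_f$ be the law of $(R,Y)$ in Algorithm 1.*

1. *The output $Y$ has density exactly $f$.*
2. *$H(Y\mid R)\le\sqrt{\mathsf A/\gamma}+C\log(2/\gamma)$.*
3. *For positive densities $f,f'$ with $\mathcal L=\log(f/f')$, and every integer $\alpha\ge1$,*
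$$\mathsf D_\alpha(S_f\|S_{f'})\le(1+\gamma)\,\mathsf D_\alpha(f\|f')+6\alpha^2\Theta,\qquad\Theta=\mathbb E_f\big[|\mathcal L|^3e^{3\alpha|\mathcal L|}\big].$$

*Proof.* See Appendix B. ∎

The remainder is cubic in the privacy loss of one iteration, while the main term is quadratic.

**Corollary 4.1 (DP-SGD and ModelMix).** *With the entropy per iteration of Theorem 4.1, one can generate each of the following exactly.*

1. *The full-batch Gaussian mechanism with noise level $s$. For every integer $1\le\alpha\le s/c$, the order-$\alpha$ privacy loss of seed and trajectory is at most*
$$\Big(1+\gamma+C\alpha\frac cs\Big)\frac{\alpha Tc^2}{2s^2}.$$
2. *The trajectory (3) with $q\le\frac12$, with or without the mixing term. If $\epsilon_\alpha$ bounds the loss of one original iteration at an integer order $\alpha$, the loss of seed and trajectory is at most $(1+\gamma)T\epsilon_\alpha+O_{\alpha,c/\sigma}(Tq^3)$.*

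*Proof.* See Appendix B. ∎

In the usual scaling $T=O(q^{-2})$, the last term is $O(q)$.

**Remark 4.1 (Power-Law Weights).** Taking $\phi(\xi)=e^{-(1+\gamma)\xi}$ gives the sampler of [9] with its arrival times made public. Its privacy loss variable is $(1+\gamma)\mathcal L(Y)+\log(Z'/Z)$, where $Z'$ is the normalizer for $f'$. Since $Z$ and $Z'$ have the same positive stable law, it multiplies $\mathsf D_1$ by exactly $1+\gamma$. Its weights are Poisson–Dirichlet, with $p_I\sim\mathrm{Beta}(\frac\gamma{1+\gamma},\frac1{1+\gamma})$ [16]. Its entropy is therefore $\mathbb E\log(1/p_I)\sim1/\gamma$.

## 5. Entropy Lower Bound and Optimality

### 5.1. The Optimal Entropy Rate

**Theorem 5.1 (Price of Finite Entropy).** *For every $\theta>0$ there is $C_\theta$ such that every perturbation rule with noise level $s$, entropy rate $h\ge1$ and price $\lambda$ satisfies*
$$\lambda\ \ge\ 1+\frac{\mathsf A-\theta}{h^2}-C_\theta\Big(\frac1{h^3}+\frac1d+\frac cs\Big).$$
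*This holds even if the rule only has to handle gradients in $\{\pm c/\sqrt d\}^d$.*

*Proof.* See Appendix C. ∎

By the last sentence, the additional $\ell_\infty$ truncation proposed in [1] does not avoid the bound at any threshold down to $c/\sqrt d$.

**Theorem 5.2 (Least Entropy of a Private Trajectory).** *Suppose that $\gamma\to0$, $\gamma d\to\infty$ and $\gamma s/c\to\infty$. Then, uniformly in $T\ge1$,*
$$h^*(\gamma)=(1+o(1))\sqrt{\mathsf A/\gamma}.$$

*Proof.* For the upper bound, use Corollary 4.1(1) with $\alpha=1$ and parameter $\gamma-Cc/s=(1-o(1))\gamma$.

For the lower bound, fix $\theta\in(0,1)$. If some rule had price $1+\gamma$ and entropy rate $\sqrt{(\mathsf A-2\theta)/\gamma}$, Theorem 5.1 would give
$$\gamma\ge\gamma\,\frac{\mathsf A-\theta}{\mathsf A-2\theta}-o(\gamma),$$
which is eventually false. Now let $\theta\to0$. ∎

Equivalently, the least expected number of secret coins is asymptotically about $3.97\,T/\sqrt\gamma$.

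### 5.2. More Insights on the Lower Bound

The following continuous picture motivates the proof. Fix the seed and a possible output, placed at the origin. Let $p(x)$ be the probability of that output when the true gradient sum is $x$. Privacy limits $\int\|\nabla p\|^2/p$, and accuracy keeps the mass of $p$ near the origin. For a bounded smooth function $W$, completing a square and integrating by parts gives
$$\int\frac{\|\nabla p\|^2}p\ \ge\ (d-2)^2\int\frac{p\,Q(\log\frac1p)}{\|x\|^2},\qquad Q=2W-(W-W')^2.$$
The choice $W=1$ is Hardy's inequality, and recovers the optimality of Gaussian noise. For a discrete output the surprisal $\log(1/p)$ is nonnegative, and its mean is the entropy. We can then choose $W$ so that $Q$ exceeds $1$ on average. The best choice solves a Riccati equation equivalent to (1).

Two hypotheses deserve comment. Some lower bound on $d$ is needed: ModelMix with $\tau^2=12\gamma\eta^2\sigma^2$ has price $1+\gamma$ and, by Proposition 3.1, entropy rate $O(d\log(2/\gamma))$. The online restriction is also needed. A method that knew all future gradients could apply the sampler of Remark 4.1 once to the whole trajectory, using $O(1/\gamma)$ nats in total.

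## 6. Conclusion and Prospects

A private trajectory needs secret entropy in proportion to its length, but the amount need not grow with the model. Near the privacy of the Gaussian mechanism, it is $\sqrt{\mathsf A/\gamma}$ nats per iteration to leading order.

These results are information-theoretic. Algorithm 1 consults an infinite point process, and we do not know whether its entropy can be matched in polynomial time. The lower bound concerns arbitrary gradient sequences and datasets of arbitrary size. A particular loss function, or a guarantee at a single pair $(\epsilon,\delta)$, might permit less entropy.

## Appendix A. Proof of Proposition 3.1

Let $R_k$ be public and uniform on $[0,1)^d$. Round coordinate $j$ of $\bar w_k-\eta(\hat G_k+\Delta_k)$ to the nearest point of the grid $\boldsymbol\tau_k(j)(\mathbb Z+R_k(j))$. Given the history and the unrounded vector, the rounding errors are independent and uniform on the intervals $[-\boldsymbol\tau_k(j)/2,\boldsymbol\tau_k(j)/2]$. The result therefore has law (3).

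Moreover, $R_k(j)$ is the fractional part of $w_k(j)/\boldsymbol\tau_k(j)$. The seed is thus a function of the trajectory and reveals nothing further.

For the entropy, consider one coordinate in units of $\tau$. The unrounded value has the form $x+(\eta\sigma/\tau)N$. It is rounded to the grid point $y$ with probability $g(y)$, where $g$ is the density of $x+(\eta\sigma/\tau)N+U$. The conditional entropy is
$$-\int_0^1\sum_{y\in\mathbb Z+r}g(y)\log g(y)\,dr=\mathrm h(g).$$
It increases with $\eta\sigma/\tau$, because adding independent Gaussian noise increases differential entropy. ∎

## Appendix B. Proof of Theorem 4.1 and Corollary 4.1

We use the mapping and marking theorems and the following formulas [17]. For a Poisson process $\Pi$ of intensity $\nu$ and $g\ge0$, the sum $\sum_{x\in\Pi}g(x)$ has mean $\int g\,d\nu$, variance $\int g^2d\nu$ and Laplace transform $t\mapsto\exp(-\int(1-e^{-tg})\,d\nu)$. For $F\ge0$, Mecke's formula reads
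$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb EF(x,\Pi\cup\{x\})\,d\nu(x).$$

### B.1. Exactness and the Normalizer

The points $(y_i,\xi_i)$ form a Poisson process of intensity $f(y)e^\xi\,dy\,d\xi$. Order them by level. Then the $y_i$ are i.i.d. with density $f$ and independent of the levels. We have $\mathbb EZ=\int\psi=1$, so $0<Z<\infty$ almost surely. Since the law of $I$ depends only on the levels, $y_I$ has density $f$ and is independent of $\xi_I$. This proves part 1.

The logistic density $\beta$ satisfies $\beta\le\frac18$, $|\beta'|\le\beta/2$ and $|\beta''|\le\beta/4$. Convolution passes these bounds to $\psi$. Hence $b=-(\log\phi)'=1-\psi'/\psi$ satisfies
$$\tfrac12\le b\le\tfrac32,\qquad|b'|\le\tfrac12.\tag{4}$$
Convolution cannot increase Fisher information, so (2) gives
$$\int\psi b^2=1+J(\psi)\le1+\mathsf A/m^2.\tag{5}$$

Split $Z$ at level $6\log m$. The lower part has mean at most $\Pr(\Lambda\le-6\log m)\le m^{-3}$. The upper part has variance $\int_{6\log m}^\infty\psi^2e^{-\xi}\,d\xi\le m^{-6}$. Therefore
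$$\mathbb E|Z-1|\le3m^{-3}.\tag{6}$$

For $t\ge1$ and $\xi\ge\log t$ we have $t\phi(\xi)\le1$. Also $\psi(\xi+\log t)\ge t^{-1/2}\psi(\xi)$ and $\int_0^\infty\psi\ge\frac12$. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we get
$$-\log\mathbb Ee^{-tZ}\ge\frac t2\int_{\log t}^\infty\psi\ge\frac{\sqrt t}4.$$
Thus $\mathbb EZ^{-2}=\int_0^\infty t\,\mathbb Ee^{-tZ}dt\le C$. On $\{Z\ge\frac12\}$ we have $1/Z\le1+2|Z-1|$. On its complement, use Cauchy–Schwarz and (6). Together these give
$$\mathbb EZ^{-1}\le1+Cm^{-3/2}.\tag{7}$$

### B.2. Entropy

The function $|\xi|-\log\psi(\xi)$ is nonnegative and dominates $-\log\phi(\xi)$. Also $\mathbb E\log Z\le0$. By Mecke's formula,
$$H(Y\mid R)\le\mathbb E\sum_ip_i\log\frac Z{\phi(\xi_i)}\le\int\psi(\xi)\big(|\xi|-\log\psi(\xi)\big)\,\mathbb E\frac1{Z+\phi(\xi)}\,d\xi.$$
We have $\int|\xi|\psi\le m+C\log m$. The variance of $\psi$ is at most $Cm^2$, so its differential entropy is at most $C\log m$. With (7), this gives $H(Y\mid R)\le m+C\log m$, which is part 2.

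### B.3. Privacy

Let $B=\sum_ip_ib(\xi_i)^2$. Then $B\le\frac94$ and $\mathbb E[ZB]=\int\psi b^2$. By (5) and (6),
$$\mathbb E\,b(\xi_I)^2=\mathbb EB\le1+\frac{\mathsf A}{m^2}+\frac7{m^3}\le1+\frac{\mathsf A}{(m-1)^2}=1+\gamma.\tag{8}$$

Assume $\Theta<\infty$ and write $\mathcal L_i=\mathcal L(y_i)$. Replacing $f$ by $f'$ changes $\xi_i$ to $\xi_i+\mathcal L_i$. Put $g_i=\log\phi(\xi_i+\mathcal L_i)-\log\phi(\xi_i)$, so that the new selection probabilities are $p_i'=p_ie^{g_i}/\sum_jp_je^{g_j}$. By (4),
$$|g_i|\le\tfrac32|\mathcal L_i|,\qquad|g_i+b(\xi_i)\mathcal L_i|\le\tfrac14\mathcal L_i^2.$$
Hence $g_i^2\le b(\xi_i)^2\mathcal L_i^2+\frac34|\mathcal L_i|^3$. Since $y_I$ and $\xi_I$ are independent, (8) yields
$$\mathbb Eg_I^2\le(1+\gamma)\,\mathbb E_f\mathcal L^2+\tfrac34\Theta.\tag{9}$$
Below we use
$$\tfrac16x^3\le e^x-1-x-\tfrac12x^2\le\tfrac16|x|^3e^{|x|}.\tag{10}$$

*Order $\alpha=1$.* From $\log x\le x-1$ and (10),
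$$\mathsf D_1(S_f\|S_{f'})=\mathbb E\Big[\log\sum_jp_je^{g_j}-g_I\Big]\le\mathbb E[e^{g_I}-1-g_I]\le\tfrac12\mathbb Eg_I^2+\tfrac9{16}\Theta.$$
Since $\mathbb E_fe^{-\mathcal L}=1$, we also have
$$\mathsf D_1(f\|f')=\mathbb E_f[e^{-\mathcal L}-1+\mathcal L]\ge\tfrac12\mathbb E_f\mathcal L^2-\tfrac16\Theta.$$
The claim follows from (9).

*Orders $\alpha\ge2$.* Given $R$, draw $I_0,\dots,I_{\alpha-1}$ independently from $p$, and set $\Sigma=\sum_{l=1}^{\alpha-1}(g_{I_l}-g_{I_0})$. Then
$$e^{(\alpha-1)\mathsf D_\alpha(S_f\|S_{f'})}=\mathbb E\sum_ip_i(p_i/p'_i)^{\alpha-1}=\mathbb Ee^\Sigma.$$
Given $R$, the variable $\Sigma$ has mean zero and variance $\alpha(\alpha-1)\mathrm{Var}(g_I\mid R)$. Further, $|\Sigma|$ is at most $3(\alpha-1)$ times a convex combination of the $|\mathcal L_{I_l}|$, and each $y_{I_l}$ has density $f$. Convexity of $x^3e^x$ on $[0,\infty)$ gives $\mathbb E|\Sigma|^3e^{|\Sigma|}\le27(\alpha-1)^3\Theta$. By (10),
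$$\mathbb Ee^\Sigma\le1+\tfrac12\alpha(\alpha-1)\,\mathbb Eg_I^2+\tfrac92(\alpha-1)^3\Theta.$$

Let $M=\mathbb E_fe^{(\alpha-1)\mathcal L}\ge1$. Applying (10) to both exponentials below gives
$$M-1=\mathbb E_f\big[e^{(\alpha-1)\mathcal L}-1+(\alpha-1)(e^{-\mathcal L}-1)\big]\ge\tfrac12\alpha(\alpha-1)\,\mathbb E_f\mathcal L^2-\tfrac13(\alpha-1)^3\Theta.$$
Combining the last two displays with (9) and $\gamma\le1$,
$$\mathbb Ee^\Sigma\le1+(1+\gamma)(M-1)+6(\alpha-1)\alpha^2\Theta\le M^{1+\gamma}\big(1+6(\alpha-1)\alpha^2\Theta\big).$$
Taking logarithms and dividing by $\alpha-1$ proves part 3. ∎

### B.4. Proof of Corollary 4.1

The density used in iteration $k$ is independent of that iteration's seed. Exactness therefore holds step by step, entropies add by the chain rule, and divergence bounds add by composition. It remains to bound $\Theta$.

For the Gaussian mechanism, $\mathcal L=\mu N+\mu^2/2$ with $\mu\le c/s$. If $\alpha\mu\le1$, then $\Theta\le C\mu^3$. This gives part 1.

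For part 2, fix the history. Let $f_0$ be the density of the next model without the extra example. With it, the density is $f_1=(1-q)f_0+q\tilde f_0$, where $\tilde f_0$ is a translate of $f_0$ by at most $\eta c$. Put $r=\tilde f_0/f_0$. The pair $(\tilde f_0,f_0)$ is a post-processing of a Gaussian pair, so $\mathbb E_{f_0}r^j\le e^{j(j-1)c^2/(2\sigma^2)}$ for integers $j\ge1$.

For $q\le\frac12$, the ratio $f_1/f_0=1+q(r-1)$ lies in $[\frac12,1+r]$. In either direction, then, $|\mathcal L|\le2q(2+r)$ and $e^{|\mathcal L|}\le2+r$. Hence
$$\Theta\le8q^3\,\mathbb E_{f_0}(2+r)^{3\alpha+4}=O_{\alpha,c/\sigma}(q^3).\qquad∎$$

## Appendix C. Proof of Theorem 5.1

### C.1. A Test Function for the Surprisal

**Lemma C.1.** *For every $\theta>0$ there is a smooth $K:[0,\infty)\to\mathbb R$, with $K,K',K''$ bounded, such that*
$$2K'(z)-K(z)^2\ge3\mathsf A-2\mathsf Az-\theta.$$

*Proof.* By (1), the function $K_0=-2u'/u$ satisfies $2K_0'-K_0^2=3\mathsf A-2\mathsf Az$ on $(0,\infty)$. Since $K_0(z)=O(\sqrt z)$ at infinity, there is $z_0>0$ with $K_0'(z_0)\le\theta/4$. Set $K_1(z)=K_0(\min\{z,z_0\})$. For $z>z_0$,
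$$2K_1'-K_1^2=3\mathsf A-2\mathsf Az_0-2K_0'(z_0)\ge3\mathsf A-2\mathsf Az-\theta/2.$$
The same lower bound holds for $z<z_0$.

Let $K(z)=\mathbb EK_1(z+\zeta)$, where $\zeta$ has a smooth density supported in $[\theta/(8\mathsf A),\theta/(4\mathsf A)]$. Jensen's inequality gives the claimed bound. Away from $0$, the function $K_1$ is bounded and Lipschitz, so $K$ and its derivatives are bounded. ∎

For $\ell\ge0$ define
$$W(\ell)=1+h^{-1}K(\ell/h),\qquad V=W-W',\qquad Q=2W-V^2.$$
Expanding gives $Q(\ell)=1+h^{-2}(2K'-K^2)(\ell/h)+O_\theta(h^{-3})$, uniformly in $\ell$. Choose $h_0(\theta)\ge3$ so that for $h\ge h_0$ we have $W,V,Q\in[\frac12,2]$ and $|V'|\le1$. Since $2\sqrt Q-1\ge Q-(Q-1)^2$,
$$2\sqrt{Q(\ell)}-1\ge1+\frac{3\mathsf A-2\mathsf A\ell/h-\theta}{h^2}-O_\theta(h^{-3}).\tag{11}$$

Rescale so that $c=1$. We may assume $h\ge h_0$ and $s\ge20$, since otherwise a large $C_\theta$ makes the theorem trivial. We may then assume $\lambda\le2$, because $\mathsf A/h^2<1$.

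### C.2. An Exchangeable Pair

Take $n$ examples whose gradients $v_{j,k}$ are independent and uniform on $\{\pm d^{-1/2}\}^d$, and run the rule. Choose an iteration $k$ and an example $j$ uniformly and independently. Let $D=(v_{1,k},\dots,v_{n,k})$, and let $D'$ be $D$ with $v=v_{j,k}$ replaced by $-v$. Their sums are $G$ and $G-2v$.

By the *history* we mean the seed together with all gradients and outputs before iteration $k$. Given the history, the pair $(D,D')$ is exchangeable. Let $p_y$ and $p'_y$ be the conditional probabilities of $Y_k=y$ given the history and the current input $D$ or $D'$, respectively. Any secret memory is averaged out in these probabilities. There are finitely many inputs and the entropy is finite, so for almost every history these laws live on a common countable set.

Put $\ell_y=\log(1/p_y)$ and $t_y=\|y-G\|^2/(ds^2)$. The chain rule for entropy and the accuracy assumption give
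$$\mathbb E\sum_yp_y\ell_y\le h,\qquad\mathbb E\sum_yp_yt_y\le1.\tag{12}$$

**Lemma C.2.** $\displaystyle\ \mathbb E\sum_y\frac{(p_y-p_y')^2}{4(p_y+p_y')}\le\frac\lambda{2s^2}.$

*Proof.* Fix $j$. Write $v_{j,k}=\varepsilon_k\omega_k$, with independent uniform signs $\varepsilon_k$ and independent uniform $\omega_k\in\{\pm d^{-1/2}\}^d$. Let $\mathcal O$ consist of the $\omega_k$ and all other examples.

The law $P_{\mathcal D\setminus j}$ depends only on $\mathcal O$. Mutual information is at most the average divergence from any such reference law, so
$$\frac{\lambda T}{2s^2}\ge I(\varepsilon_{1:T};R,Y_{1:T}\mid\mathcal O)\ge\sum_kI(\varepsilon_k;Y_k\mid\mathcal O,\varepsilon_{<k},R,Y_{<k}).$$
Because the rule is online, $\varepsilon_k$ is uniform under the conditioning in the $k$-th term. Its two values give $Y_k$ the laws $p$ and $p'$. The output $y$ then has probability $(p_y+p'_y)/2$, and leaves $\varepsilon_k$ with posterior mean $\pm(p_y-p'_y)/(p_y+p'_y)$.

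By Pinsker's inequality, a sign with mean $x$ has divergence at least $x^2/2$ from the uniform sign. Summing over $y$ and averaging over $k$ and $j$ proves the lemma. ∎

### C.3. A Test Function for the Error

Let $F$ satisfy $F'(t)=1/\tilde t$, where $\tilde t=\max\{t,\frac14\}$. With $t'_y=\|y-G+2v\|^2/(ds^2)$, define
$$\Gamma_y=\tfrac d4\big(F(t_y')-F(t_y)\big).$$
This changes sign when $D$ and $D'$ are exchanged.

**Lemma C.3.** *We have $|\Gamma_y|\le d$. If $y-G$ is held fixed and $v$ is uniform on $\{\pm d^{-1/2}\}^d$, then*
$$s^2\,\mathbb E_v\Gamma_y\ge\frac1{\tilde t_y}-\frac Cd,\qquad s^2\,\mathbb E_v\Gamma_y^2\le\frac1{\tilde t_y}+\frac Cs,\qquad s^4\,\mathbb E_v\Gamma_y^4\le C.\tag{13}$$

*Proof.* Drop the subscript $y$ and put
$$N=\frac{\langle y-G,v\rangle+1}{s\tilde t},\qquad x=\frac{t'-t}{\tilde t}=\frac{4N}{ds}.$$
Since $\sqrt t\le2\tilde t$, we have $|x|\le8/s+16/s^2\le\frac12$. Hence $|F''|\le4/\tilde t^{\,2}$ almost everywhere between $t$ and $t'$, and $|F(t')-F(t)-x|\le2x^2\le|x|$. It follows that $|\Gamma|\le d$ and
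$$|s\Gamma-N|\le\frac{8N^2}{ds},\qquad|s\Gamma|\le2|N|.$$

The variable $\langle y-G,v\rangle$ has mean zero, variance $ts^2$ and fourth moment at most $3t^2s^4$. Therefore
$$\mathbb E_vN=\frac1{s\tilde t},\qquad\mathbb E_vN^2=\frac{t+s^{-2}}{\tilde t^{\,2}}\le\frac1{\tilde t}+\frac{16}{s^2},\qquad\mathbb E_vN^4\le C.$$
These estimates imply (13). ∎

In our experiment, given $k$, the history and $D$, the vector $v$ follows the empirical distribution of $D$. Its expected total variation distance from uniform tends to zero as $n\to\infty$. Since $\Gamma_y$ is uniformly bounded, we may use (13) inside any average $\mathbb E\sum_yp_y(\cdot)$, with bounded coefficients not depending on $j$, at an additive cost $o_n(1)$.

### C.4. Completing the Square

Let $\Phi(p)=pW(\log\frac1p)$ and $\Phi(0)=0$. Then $\Phi'(p)=V(\log\frac1p)$. Define
$$\bar V_y=\frac{\Phi(p_y)-\Phi(p'_y)}{p_y-p'_y}\in[\tfrac12,2],$$
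read as $\Phi'(p_y)$ when $p_y=p'_y>0$. This is symmetric in $D$ and $D'$. Moreover,
$$p_y\,|\bar V_y^2-V(\ell_y)^2|\le C|p_y-p_y'|.\tag{14}$$
If $|p_y-p'_y|\ge p_y/2$, this follows from boundedness. Otherwise $|\log(p'_y/p_y)|\le2|p_y-p'_y|/p_y$, and it follows from $|V'|\le1$.

For every real $x$,
$$\frac{(p_y-p'_y)^2}{4(p_y+p'_y)}\ge\tfrac12(p_y-p'_y)\,x-\tfrac14(p_y+p'_y)\,x^2.$$
Take $x=\bar V_y\Gamma_y$, so that $(p_y-p'_y)x=(\Phi(p_y)-\Phi(p'_y))\Gamma_y$. Sum over $y$, take expectations, and use exchangeability. With Lemma C.2, this gives
$$\lambda\ge2s^2\,\mathbb E\sum_yp_yW(\ell_y)\Gamma_y-s^2\,\mathbb E\sum_yp_y\bar V_y^2\,\Gamma_y^2.\tag{15}$$

We now replace $\bar V_y$ by $V(\ell_y)$. By (14), Cauchy–Schwarz and exchangeability, the error is at most
$$C\Big(\mathbb E\sum_y\frac{(p_y-p'_y)^2}{p_y+p'_y}\Big)^{1/2}\Big(2s^4\,\mathbb E\sum_yp_y\Gamma_y^4\Big)^{1/2}\le\frac Cs+o_n(1).$$
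The last step uses Lemma C.2, $\lambda\le2$ and (13). Substituting the first two bounds of (13) into (15) then yields
$$\lambda\ge\mathbb E\sum_yp_y\frac{Q(\ell_y)}{\tilde t_y}-C\Big(\frac1d+\frac1s\Big)-o_n(1).$$

Finally, $Q/\tilde t\ge2\sqrt Q-t$. For $t\ge\frac14$ this is the arithmetic–geometric mean inequality. For $t<\frac14$ it holds because $4Q\ge2\sqrt Q$. Using (11) and (12),
$$\mathbb E\sum_yp_y\frac{Q(\ell_y)}{\tilde t_y}\ge\mathbb E\sum_yp_y\big(2\sqrt{Q(\ell_y)}-1\big)\ge1+\frac{\mathsf A-\theta}{h^2}-O_\theta(h^{-3}).$$
Letting $n\to\infty$ completes the proof. ∎
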